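\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsfonts,amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\alg}{\texttt{ReplayHKPR}}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{Computing Heat Kernel Pagerank from Short Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Heat kernel pagerank at temperature $t$ is the distribution of a random walk of
about $t$ steps. We ask how many walks from the seed are needed to approximate it
within $\eps$ if every walk is cut off after $K$ steps. For regular graphs we show
that the answer is $\eps^{-(1+o(1))\max\{4/3,\,t/K\}}$, when $t$ and $K$ are
subpolynomial in $1/\eps$ and $K\gg\log(1/\eps)+\sqrt{t\log(1/\eps)}$. The upper
bound holds for all graphs when the error is measured per degree, and it does not
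depend on the size of the graph.

The algorithm replays short walks in slow motion and lets them carry heat. Its
analysis rests on an inequality between two temperatures: on every graph, the
symmetric heat kernel satisfies $q_s(u,v)\ge q_t(u,v)^{t/s}$ for $s\le t$. A sharper
form of this inequality has Davies' heat kernel bound as its limit $s\to0$.
\end{abstract}

\section{Introduction}

Many algorithms for finding a cluster near a seed vertex in a large network spread
probability from the seed and then rank the vertices by probability per degree. One
such diffusion is heat kernel pagerank~\cite{chung}, the distribution of the last
vertex of a random walk whose length is Poisson with mean $t$. Finding
well-separated clusters calls for a large temperature $t$, and so for long walks.

Chung and Simpson~\cite{cs} approximate this vector by sampling walks from the seed
and counting their endpoints. They cut every walk off after $K$ steps, where $K$
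depends only on the error $\eps$. In their experiments, $K\approx10$ gave rankings
close to the exact ones for $t\approx90$. A small cutoff is valuable because the
walks can be run in parallel, and $K$ is then the number of rounds.

In the worst case the cutoff cannot be independent of $t$. On a long cycle with
$t=1/\eps$, vertices at distance $\sqrt t$ from the seed have values much larger
than $\eps$, and the truncated walks never reach them. Thus the guarantee
in~\cite[Theorem~1]{cs} needs a restriction on $t$. But the proposal raises a
question that this example does not settle. \emph{Can shorter walks be paid for with
more walks, and at what rate?} A walk of $t/3$ steps has the wrong endpoint
distribution, and it may be very unlikely to visit a vertex that matters at
temperature $t$. In this paper we bound how unlikely such a visit can be, and we use
the bound to determine the rate.

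\subsection{Previous work}

\paragraph{Approximating heat kernel pagerank.}
The algorithm of~\cite{cs} uses $O(\eps^{-3}\log n)$ walks on a graph with $n$
vertices. Without a cutoff, standard concentration bounds show that
$\tilde O(\eps^{-2})$ endpoints suffice for additive error $\eps$. Faster methods
read the adjacency lists of vertices of their choice. These include the relaxation
method of Kloster and Gleich~\cite{kg}, the combinations of pushes and walks
in~\cite{bl,tea}, and recent local algorithms for PageRank~\cite{cwy,wy}. For
PageRank with additive error on a $d$-regular graph, the bound
$\tilde O(\sqrt d/\eps)$ of Wei, Wen and Yang~\cite{wwy} meets the sampling bound
$\tilde O(1/(d\eps^2))$ at $\eps^{-4/3}$. The same exponent will appear below,
without adjacency queries.

Polynomial approximation~\cite{sv} shows that, up to error $\eps$ per degree, the
vector is determined by a ball of radius $O(\sqrt{t\log(1/\eps)}+\log(1/\eps))$. It
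does not say how much of that ball must be sampled. Das Sarma et al.~\cite{dnpt}
stitch short walks into long ones, but their short walks start at all vertices. We
know of no earlier determination of the trade-off between the number and the length
of walks from the seed.

\paragraph{Heat kernel inequalities.}
Davies~\cite{davies} bounded the heat kernel of a graph in terms of distance, and
Bauer, Hua and Yau~\cite{bhy} proved the sharp version for pairs of sets. Harnack
inequalities, such as those of~\cite{liyau}, bound the kernel at a later time from
below and assume a curvature condition. Sa\u{g}lam~\cite{saglam} proved, with no such
condition, that $\langle f,M^kg\rangle^{1/k}$ is nondecreasing over $k$ of a fixed
parity, for a symmetric nonnegative matrix $M$ and nonnegative unit vectors $f,g$.
This also bounds later values from below. We need a lower bound at the
\emph{earlier} time.

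The closest result we know is due to Conforti and Tamanini~\cite[Theorem~1.1]{ct}.
For diffusions on manifolds with a lower curvature bound, they compute the derivative
of time multiplied by the entropic transport cost, and it is nonnegative when the
reference measure is a probability. The first part of our
Theorem~\ref{thm:compare} is a counterpart for graphs. Our proof uses the same
interpolation between two endpoints. Entropy along conditioned walks is also the
method of~\cite{saglam}, and Peyre~\cite{peyre} compares forward and backward walks to
prove Carne's bound.

\subsection{Our contributions}

Let $R(\eps,t,K)$ be the least number of $K$-step walks from the seed from which an
$\eps$-approximate heat kernel pagerank vector, in the sense of~\cite{cs}, can be
computed on every regular graph. Our main result, Theorem~\ref{thm:main}, is
\[
R(\eps,t,K)=\eps^{-(1+o(1))\max\{4/3,\;t/K\}}
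\]
in the range stated in the abstract. So $\eps^{-3}$ walks permit a cutoff of about
$t/3$ and no less. At $K=3t/4$, about $\eps^{-4/3}$ walks suffice. This is
polynomially fewer than the endpoint bound for walks of full length, and longer walks
do not lower the exponent further. Table~\ref{tab} compares the bounds.

\begin{table}
\centering
\begin{tabular}{l|c|c}\hline
Method & Number of walks & Length of walks\\\hline
Counting endpoints & $\tilde O(\eps^{-2})$ & $(1+o(1))\,t$\\
This work, fixed $c\ge4/3$ & $\tilde O(\eps^{-c})$ & $(1+o(1))\,t/c$\\
Lower bound, fixed $c>0$ & $\eps^{-\max\{4/3,\,c\}+o(1)}$ & $t/c$\\\hline
\end{tabular}
\caption{Error $\eps$ on regular graphs, for $\log(1/\eps)\ll t\le\eps^{-o(1)}$.}
\label{tab}
\end{table}

The result has three parts.
\begin{enumerate}
\item[(1)] We prove that $q_t(u,v)^t$ is nonincreasing in $t$ on every graph, where
$q_t$ is the symmetric heat kernel. More precisely, the distance obtained by solving
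Davies' bound for equality is nondecreasing in $t$ (Theorem~\ref{thm:compare}).
\item[(2)] We give an algorithm, \alg, which uses $\tilde O(\eps^{-c})$ walks of
about $t/c$ steps. It works on every graph and for every $t$, with error measured per
degree, and it approximates all temperatures up to $t$ at once
(Theorem~\ref{thm:alg}).
\item[(3)] We prove matching lower bounds, which hold however the walks are
processed. We also show that on irregular graphs no number of walks with $K\le t$
gives small unnormalized error (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and the tail bounds we use. We compare
two temperatures in Section~\ref{sec:compare}, and present and analyze the algorithm
in Section~\ref{sec:alg}. The lower bounds and the main theorem are in
Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

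Let $G=(V,E)$ be a finite simple graph without isolated vertices, with degrees $d_v$,
degree matrix $D$ and adjacency matrix $A$. Only the component of the seed $u$
matters, so in Sections~\ref{sec:compare} and~\ref{sec:alg} we take $G$ to be
connected. Distributions are row vectors, $\chi_v$ is the indicator of $v$, and
logarithms are natural.

\subsection{Heat kernel pagerank}

Put $P=D^{-1}A$, $\Delta=I-P$ and $H_t=e^{-t\Delta}$. The \emph{heat kernel pagerank}
with seed $u$ is
\[
\rho_{t,u}=\chi_uH_t=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\chi_uP^k .
\]
It is the law at time $t$ of a walk that starts at $u$ and jumps at rate $1$. The
matrix $M=D^{-1/2}AD^{-1/2}$ is symmetric and nonnegative, and $\L=I-M$ is positive
semidefinite. The \emph{symmetric heat kernel} is
\[
q_t(u,v)=e^{-t\L}(u,v)=\sqrt{d_u/d_v}\,\rho_{t,u}(v).
\]

Fix a number $\delta\ge1$ which is at most the minimum degree, and write
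\[
m_v=\frac{d_v}{\delta}\ge1,\qquad h_t(v)=\frac{\rho_{t,u}(v)}{m_v},\qquad
\|y\|=\max_v\frac{|y(v)|}{m_v}.
\]
With $\delta=1$ this norm measures error per degree, as a sweep requires. On a
$d$-regular graph with $\delta=d$ it is the maximum norm. We have
\begin{equation}\label{eq:avg}
\frac{(yP)(v)}{m_v}=\frac1{d_v}\sum_{w\sim v}\frac{y(w)}{m_w},
\qquad\mbox{so}\qquad \|yP\|\le\|y\|.
\end{equation}

\subsection{Approximation from sampled walks}

\begin{definition}[\cite{cs}]
A vector $\nu$ is an \emph{$\eps$-approximate vector} of $\rho=\rho_{t,u}$ if
$(1-\eps)\rho(v)-\eps\le\nu(v)\le(1+\eps)\rho(v)$ wherever $\nu(v)\ne0$, and
$\rho(v)\le\eps$ wherever $\nu(v)=0$.
\end{definition}

Such a vector is within $2\eps$ of $\rho$ in every entry. Conversely, if $\hr$ is
within $\eps/2$ of $\rho$ in every entry, then $\max\{\hr-\eps/2,0\}$ is
$\eps$-approximate.

An algorithm in our model receives independent $K$-step random walks from $u$, each
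given as a sequence of vertex labels and degrees. It has no other access to the edges
of $G$. Let $R(\eps,t,K)$ be the least number of walks for which some algorithm
outputs an $\eps$-approximate vector with probability at least $2/3$, for every
regular graph and every seed. If there is no such number, put $R=\infty$.

We use the following standard bounds. A binomial variable with mean $\mu$ is at most
$\mu/2$ with probability at most $e^{-\mu/8}$. A Poisson variable with mean $\mu$
exceeds $\mu+\sqrt{2\mu L}+L$ with probability at most $e^{-L}$. We also need
Freedman's inequality in continuous time.

\begin{lemma}[{\cite[Lemma~2.1]{vdg}}]\label{lem:freedman}
Let $Y$ be a square integrable martingale with $Y_0=0$, jumps of size at most $B$,
and predictable quadratic variation at most $\Sigma$. Then for $a>0$,
\[
\P\big(\sup_s|Y_s|>a\big)\le2\exp\Big(-\frac{a^2}{2(\Sigma+aB)}\Big).
\]
\end{lemma}

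\section{Comparing Two Temperatures}\label{sec:compare}

Davies' bound~\cite{davies,bhy} states that
$q_t(u,v)\le e^{-\zeta(t,\mathrm{dist}(u,v))}$, where
\[
\zeta(t,x)=x\arcsinh(x/t)-\sqrt{t^2+x^2}+t .
\]
For fixed $t$, the function $\zeta(t,\cdot)$ increases from $0$ to $\infty$. Any
value of the heat kernel can therefore be converted into an apparent distance. We
show that this distance never decreases as the temperature rises.

\begin{theorem}\label{thm:compare}
Let $f,g$ be nonzero nonnegative vectors of Euclidean norm at most $1$, and let
$F(t)=\langle f,e^{-t\L}g\rangle$.
\begin{enumerate}
\item For $0<s\le t$ we have $F(s)\ge F(t)^{t/s}$.
\item The function $\ell(t)\ge0$ defined by $F(t)=e^{-\zeta(t,\ell(t))}$ is
nondecreasing on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Both parts follow from one bound on the growth rate of $F$. Put
$\psi(\eta)=\eta\sinh\eta-\cosh\eta+1$, which is increasing for $\eta\ge0$.

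\begin{lemma}\label{lem:bridge}
If $t>0$ and $F'(t)/F(t)=\cosh\eta-1$ with $\eta\ge0$, then
$t\psi(\eta)\le-\log F(t)$.
\end{lemma}

\begin{proof}
Write $F$ and $F'$ for the values at $t$. For $0<s<t$ let $a=e^{-s\L}f$ and
$b=e^{-(t-s)\L}g$. These vectors are strictly positive and have Euclidean norm at most
$1$. For every $s$,
\[
\langle a,b\rangle=F,\qquad \langle b,Ma\rangle=F+F'=F\cosh\eta .
\]
Define $z=\sqrt{ab}$ and $\omega=\frac12\log(a/b)$ entrywise, and let
\[
S(s)=\sum_xa_xb_x\omega_x .
\]
Jensen's inequality with weights $a_xb_x/F$ gives
$S\le\frac F2\log(\sum_xa_x^2/F)\le-\frac F2\log F$. Exchanging $a$ and $b$ gives the
same bound for $-S$. Hence
\begin{equation}\label{eq:S}
|S(s)|\le-\tfrac12F\log F\qquad(0<s<t).
\end{equation}

We now differentiate in $s$, using $a'=Ma-a$ and $b'=b-Mb$. First,
\[
\sum_xa_xb_x\omega_x'=\langle b,Ma\rangle-F=F(\cosh\eta-1).
\]
Next, $a=ze^{\omega}$ and $b=ze^{-\omega}$. Put $\omega_{xy}=\omega_y-\omega_x$ and
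$\pi_{xy}=M_{xy}z_xz_y/F$. By the symmetry of $M$,
\[
\sum_x(a_xb_x)'\omega_x=\sum_{x,y}M_{xy}(b_xa_y-a_xb_y)\,\omega_x
=-F\sum_{x,y}\pi_{xy}\,\omega_{xy}\sinh\omega_{xy}.
\]
The weights $\pi_{xy}$ are nonnegative and satisfy
\[
\sum_{x,y}\pi_{xy}=\frac{\langle z,Mz\rangle}{\langle z,z\rangle}\le1,\qquad
\sum_{x,y}\pi_{xy}\cosh\omega_{xy}=\frac{\langle b,Ma\rangle}F=\cosh\eta .
\]
Define $\Psi$ on $[1,\infty)$ by $\Psi(\cosh\xi)=\xi\sinh\xi$. Its derivative is
$1+\xi\coth\xi$, so $\Psi$ is increasing and convex, and $\Psi(1)=0$. Place the missing
weight $1-\sum\pi_{xy}$ at the point $1$. The mean of the points $\cosh\omega_{xy}$ and
$1$ is then at least $\cosh\eta$, and Jensen's inequality yields
\[
\sum_{x,y}\pi_{xy}\,\omega_{xy}\sinh\omega_{xy}\ge\eta\sinh\eta .
\]
Thus $S'(s)\le-F\psi(\eta)$ on $(0,t)$. Integrating and using (\ref{eq:S}) gives
$tF\psi(\eta)\le-F\log F$.
\qed\end{proof}

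\begin{proof}[Theorem~\ref{thm:compare}]
If $F(t)=1$ for some $t>0$, then $f=g$ lies in the kernel of $\L$ and $F$ is constant.
Otherwise $\ell$ is positive and smooth. Write $\ell(t)=t\sinh\eta_0$. At the point
$(t,\ell(t))$,
\[
\zeta=t\psi(\eta_0),\qquad \partial_t\zeta=1-\cosh\eta_0,\qquad\partial_x\zeta=\eta_0 .
\]
Since $\psi$ is increasing, Lemma~\ref{lem:bridge} gives
\begin{equation}\label{eq:growth}
F'(t)/F(t)\le\cosh\eta_0-1,
\end{equation}
and this is trivially true if $F'(t)<0$. Differentiating $-\log F=\zeta(t,\ell)$
gives $\eta_0\ell'=\cosh\eta_0-1-F'/F\ge0$, which is the second statement.

As $\Psi'\ge2$, we have $\cosh\eta_0-1\le\psi(\eta_0)$. So (\ref{eq:growth}) implies
$tF'/F\le-\log F$. This says that $t\log F(t)$ is nonincreasing, which is the first
statement.
\qed\end{proof}

\begin{remark}
Take $f=\chi_u$ and $g=\chi_v$ at distance $k\ge1$. As $t\to0$ we have
$-\log F(t)=k\log(1/t)+O(1)$, while $\zeta(t,x)=x\log(1/t)+O(1)$ for fixed $x>0$. Hence
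$\ell(0+)=k$, and Davies' bound is the special case $\ell(t)\ge\ell(0+)$.
\end{remark}

For the algorithm we need the comparison in terms of $h$. The second inequality below
is stronger than the first when the degrees are large, and it is the source of the
exponent $4/3$.

\begin{lemma}\label{lem:h}
Let $c\ge1$ and $s>0$. Then $h_{s/c}(v)\ge h_s(v)^c$ for all $v$, and
\[
\delta\,h_{s/c}(v)\ge c^{-2}\big(\delta\,h_s(v)\big)^c\qquad\mbox{for all }v\ne u .
\]
\end{lemma}

\begin{proof}
The first inequality is Theorem~\ref{thm:compare} with $f=\chi_u/\sqrt{m_u}$ and
$g=\chi_v/\sqrt{m_v}$. For the second we separate the first and last steps of the
walk. Comparing power series shows that, for $v\ne u$,
\[
\rho_{s,u}(v)=se^{-s}P(u,v)+\int_0^s\sigma e^{-\sigma}(PH_{s-\sigma}P)(u,v)\,d\sigma .
\]
Let $f(x)=\delta A_{ux}/(d_u\sqrt{d_x})$ and $g(x)=\delta A_{vx}/(d_v\sqrt{d_x})$. These
have Euclidean norm at most $1$. With $F$ as in Theorem~\ref{thm:compare} and
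$a=\delta^2A_{uv}/(d_ud_v)\in[0,1]$, multiplication by $\delta^2/d_v$ gives
\[
\delta\,h_s(v)=se^{-s}a+\int_0^s\sigma e^{-\sigma}F(s-\sigma)\,d\sigma .
\]
Apply this at $s/c$, rescale $\sigma$, and use $F((s-\sigma)/c)\ge F(s-\sigma)^c$. We
obtain
\[
\delta\,h_{s/c}(v)\ge c^{-2}\Big(se^{-s}a^c+\int_0^s\sigma e^{-\sigma}F(s-\sigma)^c\,d\sigma\Big).
\]
The weights have total $1-e^{-s}\le1$, so Jensen's inequality completes the proof.
\qed\end{proof}

\begin{remark}
With $\delta=1$, the first inequality compares the rankings at two temperatures. Every
vertex with $\rho_{t,u}(v)/d_v\ge\eps$ lies in an initial segment of volume at most
$\eps^{-c}$ in the sweep over $\rho_{t/c,u}$.
\end{remark}

\section{Heat Kernel Pagerank from Short Walks}\label{sec:alg}

Suppose that many independent walkers start at $u$ and jump at the slow rate $1/c$. By
time $t$ each has taken about $t/c$ steps. Place one unit of heat at $u$. Whenever one
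of the $N$ walkers at a vertex leaves, let it carry a fraction $c/N$ of the heat there
to its destination. Heat then leaves each occupied vertex at mean rate $1$, just as in
the heat equation. The heat thus moves $c$ times faster than the walkers, and
Lemma~\ref{lem:h} ensures that there are walkers wherever a significant amount of heat
has to go.

We make two modifications. Heat at a vertex with too few walkers is discarded, much as
small values are in the truncated walks of Spielman and Teng~\cite{st}. Also, if a
first batch of walks has revealed all the neighbors of a vertex, we simulate departures
from that vertex ourselves. Random redistributions of mass of this general kind are
studied as linear particle systems in~\cite{ls}.

For $0<\eps\le1/3$, $c\ge4/3$ and a sufficiently large absolute constant $C$, set
\begin{gather*}
\alpha=(1-1/c)\,\eps,\qquad\gamma=\frac{\eps}{2c},\qquad\theta=\frac{\alpha^c}{c^2},
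\qquad\Lambda=\log\frac{t+2}\theta,\qquad N_0=\lceil Cc^3\Lambda\rceil,\\
r=\lceil4N_0/\theta\rceil,\qquad L=\log(16r/\eps),\qquad
K=\big\lceil t/c+\sqrt{2tL/c}+L\big\rceil+1 .
\end{gather*}
Note that $\alpha+2\gamma=\eps$, that $\theta\le\eps$, and that $\alpha^c\ge\eps^c/7$.

\medskip
\noindent\rule{\textwidth}{0.6pt}\\
\texttt{ReplayHKPR}$(u,t,\eps,c,\delta)$\\[2pt]
input: $2r$ independent $K$-step walks from $u$, and a degree lower bound $\delta$.\\
output: vectors $\hr_s$ approximating $\rho_{s,u}$ for $0\le s\le t$.
\begin{enumerate}
\item If $d_u>1/\eps$, return $\hr_s=e^{-s}\chi_u$.
\item From each of the first $r$ walks read $1+X$ steps, where $X$ is an independent
Poisson variable with mean $t/c$. Let $U$ be the set of vertices $w$ from which steps
to all $d_w$ neighbors were read.
\item Give each of the other $r$ walks a Poisson clock of rate $1/c$ on $[0,t]$. Its
walker takes its next step whenever the clock rings.
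\item For $w\notin U$, let $N_s(w)$ be the number of walkers at $w$ at time $s$. A step
of a walker from $w$ to $w'$ is a \emph{transfer} $w\to w'$.
\item For $w\in U$, let $N_s(w)=\lceil N_0m_w/\alpha^2\rceil$. Generate transfers from
$w$ at rate $N_s(w)/c$, each to an independent uniform neighbor.
\item Call $w$ \emph{open} at time $s$ if $N_s(w)\ge N_0m_w$, and \emph{closed}
otherwise. Start from $\hr_0=\chi_u$. At a transfer $w\to w'$ at time $s$, if $w$ was
open, move the amount $c\,\hr_{s-}(w)/N_{s-}(w)$ from $w$ to $w'$. Then set $\hr_s$ to
zero at all closed vertices.
\end{enumerate}
If more than $K$ steps of some walk are called for, report failure.\\
\rule{\textwidth}{0.6pt}

\begin{theorem}\label{thm:alg}
Let $G$ have minimum degree at least $\delta$, and let $t>0$, $0<\eps\le1/3$ and
$c\ge4/3$. With probability at least $1-\eps$, the output of \alg\ satisfies
\[
|\hr_s(v)-\rho_{s,u}(v)|\le\eps\,d_v/\delta\qquad\mbox{for all $v\in V$ and all }s\in[0,t].
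\]
The algorithm uses $O(c^5\eps^{-c}\Lambda)$ walks of $t/c+O(\sqrt{t\Lambda/c}+\Lambda)$
steps each, where $\Lambda=O(\log(t+2)+c\log(1/\eps))$.
\end{theorem}

\subsection{Analysis of the algorithm}

The bounds on $r$ and $K$ follow from their definitions. If $d_u>1/\eps$, then
(\ref{eq:avg}) gives $\|\chi_uP^k\|\le\|\chi_uP\|\le1/d_u<\eps$ for all $k\ge1$, so the
output of step~1 is correct. Assume from now on that $d_u\le1/\eps$.

By the Poisson tail bound, more than $K$ steps of some walk are called for with
probability at most $2re^{-L}=\eps/8$. We may therefore analyze walks of unlimited
length and add this to the failure probability. The first step is to show that the
walkers cover the heat.

\begin{lemma}\label{lem:cover}
With probability at least $1-\eps/4$, we have $u\in U$, and the following holds for all
$s\in[0,t]$:
\begin{equation}\tag{A}
N_s(w)\ge N_0\,m_w\,(h_s(w)/\alpha)^2\quad\mbox{for every $w$ with }h_s(w)\ge\alpha .
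\end{equation}
\end{lemma}

\begin{proof}
Let $U_0$ be the set of $w$ such that $\rho_{s,u}(w)\ge\theta d_w$ for some $s\le t/c$.
It contains $u$, since $\theta d_u\le1$. Let $w\in U_0$ and $w'\sim w$. A rate $1$ walk
is at $w$ at such a time $s$, and next steps to $w'$, with probability at least
$\theta$. So each walk in step~2 traverses $(w,w')$ with probability at least $\theta$.
Its expected length is at most $t+1$, so there are at most $(t+1)/\theta$ such pairs.
Hence $U_0\subseteq U$ except with probability
$(t+1)\theta^{-1}e^{-r\theta}\le\eps/8$. For vertices of $U$, (A) holds because
$h_s\le1$.

Now let $w\notin U_0$, and suppose that $\lambda=h_s(w)/\alpha\ge1$. By
Lemma~\ref{lem:h} and $c\ge4/3$,
\[
h_{s/c}(w)\ge\theta\,\delta^{c-1}\lambda^c\ge\theta\,\delta^{1/3}(\lambda^2)^{2/3}
\ge\theta\min\{\delta,\lambda^2\}.
\]
Since $w\notin U_0$ we have $h_{s/c}(w)<\theta\delta$. Therefore
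\begin{equation}\label{eq:cover}
\rho_{s/c,u}(w)\ge\theta\,m_w\lambda^2 .
\end{equation}
The left side is the probability that a given walker is at $w$ at time $s$.

Cover $[0,t]$ by at most $2t/\theta+1$ closed intervals of length at most $\theta/2$.
Fix such an interval $I$ and a vertex $w\notin U_0$ with
$\lambda=\max_{s\in I}h_s(w)/\alpha\ge1$. A walker moves during $I$ with probability at
most $\theta/2$. By (\ref{eq:cover}), it stays at $w$ throughout $I$ with probability at
least $\theta m_w\lambda^2/2$. The number of walkers that do so is binomial with mean at
least $2N_0m_w\lambda^2$, so it is at least $N_0m_w\lambda^2$ except with probability
$e^{-N_0/4}$. A walker cannot stay at two vertices, so for each $I$ there are at most
$2/\theta$ such $w$. The total failure probability is at most
$4e^{2\Lambda-N_0/4}\le\eps/8$.
\qed\end{proof}

For the rest of the analysis we condition on an outcome of step~2 in which $u\in U$ and
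no walk used more than $K$ steps. Then $|U|\le rK$.

To avoid a dependence on $|V|$, we confine the process to a small set. Let $p(w)$ be
the probability that a given walker visits $w$ during $[0,t]$, so that
$\sum_wp(w)\le t+1$. Put
\[
W=U\cup\Big\{w:\ p(w)\ge\frac{\eps}{4r^2(t+1)}\Big\}.
\]
Then $|W|\le rK+4r^2(t+1)^2/\eps$, so $\log|W|=O(\Lambda+\log C)$. Some vertex outside
$W$ is visited by two walkers with probability at most
$\frac12r^2\sum_{w\notin W}p(w)^2\le\eps/8$. As $N_0\ge2$, with probability at least
$1-\eps/8$ the following holds for all $s\in[0,t]$:
\begin{equation}\tag{B}
\mbox{every vertex that is open at time $s$ lies in $W$.}
\end{equation}

Next we separate the error into noise and discarded heat. The vector $\hr_s$ is
nonnegative, because $N_0\ge c$, and it is supported on open vertices. Given the past,
transfers $w\to w'$ occur at rate $N_{s-}(w)P(w,w')/c$. Each changes $\hr$ by
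$c\,\hr_{s-}(w)(\chi_{w'}-\chi_w)/N_{s-}(w)$. The mean rate of change due to transfers
is therefore $-\hr_s\Delta$, and
\begin{equation}\label{eq:decomp}
\hr_s=\chi_u-\int_0^s\hr_\sigma\Delta\,d\sigma+Z_s-Q_s .
\end{equation}
Here $Z$ is the martingale of compensated transfers, and $Q_s(w)$ is the heat discarded
at $w$ up to time $s$.

Let $\Delta_W$ be the principal submatrix of $\Delta$ on $W$, and let
$H^W_s=e^{-s\Delta_W}$. Define the \emph{noise} by
\[
\xi_s=\int_0^s(dZ_\sigma|_W)\,H^W_{s-\sigma}\ \mbox{ on }W,\qquad\xi_s=0\ \mbox{ off }W .
\]
On $W$ it satisfies $\xi_s=Z_s-\int_0^s\xi_\sigma\Delta\,d\sigma$. Our last condition is
\begin{equation}\tag{C}
\|\xi_s\|\le\gamma .
\end{equation}

\begin{lemma}\label{lem:max}
If (A), (B) and (C) hold at all times in $[0,s]$, then for every $v$,
\[
-\gamma\,m_v\le\rho_{s,u}(v)-\hr_s(v)\le\eps\,m_v .
\]
\end{lemma}

\begin{proof}
Let $y_\sigma=\rho_{\sigma,u}+\xi_\sigma-\hr_\sigma$. By (C) and $\alpha+2\gamma=\eps$,
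it suffices to show that $y_\sigma(v)/m_v\in[0,\alpha+\gamma]$ for all $v$ and
$\sigma\le s$. By (A), a closed vertex has $h_\sigma<\alpha$. Off $W$ all vertices are
closed, so there $y_\sigma(v)/m_v=h_\sigma(v)\in[0,\alpha]$.

On $W$, equation (\ref{eq:decomp}) gives
$y_\sigma=Q_\sigma-\int_0^\sigma y_{\sigma'}\Delta\,d\sigma'$, and $y_0=0$. Between the
finitely many times at which heat is discarded, (\ref{eq:avg}) shows that $y(v)/m_v$
moves at rate $1$ toward the average of its values at the neighbors of $v$. This
evolution preserves the interval $[0,\alpha+\gamma]$. When heat is discarded at $v$, the
value $y(v)$ increases. Immediately afterwards $v$ is closed and $\hr(v)=0$, so
$y(v)/m_v\le h_\sigma(v)+\gamma\le\alpha+\gamma$.
\qed\end{proof}

It remains to bound the noise. A transfer affects a later value only through a
difference across an edge, and the squares of these differences have a bounded integral
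over time. For this reason the noise does not accumulate with $t$.

\begin{proof}[Theorem~\ref{thm:alg}]
Let $\tau$ be the infimum of the times in $[0,t]$ at which (A), (B) or (C) fails, with
$\tau=\infty$ if there are none. Consider $0<\sigma\le\min\{\tau,t\}$ and a vertex $w$
with $\hr_{\sigma-}(w)>0$, and put $\lambda=\max\{1,h_\sigma(w)/\alpha\}$. Just before
$\sigma$ the vertex $w$ is open, so (A) and Lemma~\ref{lem:max} give
\[
N_{\sigma-}(w)\ge N_0m_w\lambda^2,\qquad
\hr_{\sigma-}(w)\le(\alpha\lambda+\gamma)m_w\le\eps\lambda m_w .
\]
Consequently
\begin{equation}\label{eq:packet}
\frac{c\,\hr_{\sigma-}(w)}{N_{\sigma-}(w)}\le\frac{c\eps}{N_0},\qquad
\frac{c\,\hr_{\sigma-}(w)^2}{N_{\sigma-}(w)}\le\frac{c\eps^2}{N_0}\,m_w .
\end{equation}

Fix $v\in W$ and a multiple $T$ of $1/3$ in $[0,t+1/3]$. Let
$g_\sigma(w)=H^W_{T-\sigma}(w,v)$ for $w\in W$, and $g_\sigma=0$ off $W$. These values
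lie in $[0,1]$. Consider the martingale
\[
Y^{T,v}_s=\int_0^{\min\{s,\tau\}}\langle dZ_\sigma,g_\sigma\rangle,\qquad
0\le s\le\min\{T,t\}.
\]
By (\ref{eq:packet}) its jumps are at most $c\eps/N_0$, and its predictable quadratic
variation is at most
\[
\frac{c\eps^2}{N_0}\int_0^T\sum_{w,w'}m_wP(w,w')\big(g_\sigma(w')-g_\sigma(w)\big)^2d\sigma .
\]
On $W$ we have $\partial_\sigma g_\sigma=\Delta_Wg_\sigma$, and $m_wP(w,w')$ is
symmetric. So the integrand equals $\frac d{d\sigma}\sum_wm_wg_\sigma(w)^2$. As
$g_T=\chi_v$, the integral is at most $m_v$. Lemma~\ref{lem:freedman} with
$a=\gamma m_v/2=\eps m_v/(4c)$ now gives
\[
\P\big(\sup_s|Y^{T,v}_s|>\gamma m_v/2\big)\le2\exp\Big(-\frac{N_0}{64c^3}\Big)\le2e^{-C\Lambda/64}.
\]
There are at most $(3t+2)|W|$ pairs $(T,v)$. For large $C$, with probability at least
$1-\eps/8$ none of these events occurs.

Suppose this is the case, and let $s\le\min\{\tau,t\}$. Choose $T\in[s,s+1/3]$. The
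entries of $\xi_sH^W_{T-s}$ are the numbers $Y^{T,v}_s$, so this vector has norm at most
$\gamma/2$. By (\ref{eq:avg}), $\Delta_W$ has operator norm at most $2$. Hence
\[
\|\xi_s\|\le e^{2(T-s)}\gamma/2\le e^{2/3}\gamma/2<\gamma .
\]
If $\tau\le t$, this strict inequality holds at $s=\tau$. By right continuity it also
holds just after $\tau$ when $\tau<t$. So whenever (A) and (B) hold throughout $[0,t]$
we must have $\tau=\infty$, and Lemma~\ref{lem:max} gives the required bound. The
failure probabilities add up to at most $\eps/8+\eps/4+\eps/8+\eps/8<\eps$.
\qed\end{proof}

\begin{remark}
The expected number of arithmetic and sampling operations is polynomial in $r$ and $t$,
since $U$ has volume at most $rK$. For $c\ge2$ one can omit step~2 and take
$U=U_0=\emptyset$. Indeed, $u$ is open at time $0$, and the first inequality of
Lemma~\ref{lem:h} gives (\ref{eq:cover}) for every vertex. The algorithm then performs
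$O(rK\log(rK))$ operations, which is nearly linear in the length of its input.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

There are two obstacles to using fewer walks. The walks may fail to find a vertex that
matters, or they may find it and learn too little about its neighbors. The first
obstacle already appears on a cycle.

\begin{proposition}\label{prop:cycle}
Let $t\ge1$, and let $j$ be a positive integer with
$j(j+1)\le2t\log\frac1{40\eps\sqrt t}$. Then $R(\eps,t,K)\ge\frac16e^{j^2/(2K)}$, and
$R(\eps,t,K)=\infty$ if $K<j$.
\end{proposition}

\begin{proof}
Let $p$ be the law at time $t$ of the rate $1$ walk on $\mathbb Z$. It is the law of a
difference of two independent Poisson variables with mean $t/2$, so it is symmetric and
log-concave. By Chebyshev's inequality, at most $5\sqrt t$ points carry mass at least
$3/4$. Hence $p(0)\ge3/(20\sqrt t)$.

The generating function $\exp(t(z+z^{-1})/2-t)$ gives $p(i-1)-p(i+1)=(2i/t)p(i)$. For
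$i\ge1$ put $a=p(i-1)/p(i)$. Log-concavity gives $p(i+1)/p(i)\le1/a$, so
$a-1/a\le2i/t$, and thus $\log a\le i/t$. It follows that
\[
p(j)\ge p(0)\,e^{-j(j+1)/(2t)}\ge6\eps .
\]

On a sufficiently long cycle, a vertex at distance $j$ from $u$ therefore has value at
least $6\eps$, while a farthest vertex has value at most $\eps$. Exchange the labels of
these two vertices. No vector is $\eps$-approximate for both labeled graphs, so a
successful algorithm needs the laws of its two inputs to differ by at least $1/3$ in
total variation. The inputs can be coupled to agree unless some walk reaches distance
$j$. For one walk this has probability at most $2e^{-j^2/(2K)}$ by Hoeffding's maximal
inequality, and it is impossible if $K<j$.
\qed\end{proof}

\begin{proposition}\label{prop:clique}
There is an absolute constant $\kappa>0$ such that
$R(\eps,t,K)\ge\kappa\,\eps^{-4/3}/K$ whenever $2\le t\le\kappa\,\eps^{-1/3}$.
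\end{proposition}

\begin{proof}
Let $d$ be the largest multiple of $4$ with $\eps d^{3/2}\le1/100$. For small $\kappa$
we have $d=\Theta(\eps^{-2/3})$ and $t\le\sqrt d/100$. In particular $\sqrt d\ge200$.

Take two disjoint cliques $S$ and $S'$ on $d+1$ vertices each, with $u\in S$. Fix a
matching $e_1,\dots,e_{d/2}$ in $S\setminus\{u\}$ and a matching $e'_1,\dots,e'_{d/2}$
in $S'$. Add a vertex $v$. Given $z\in\{0,1\}^{d/2}$, for each $i$ delete $e_i$ if
$z_i=1$ and $e_i'$ if $z_i=0$, and join both ends of the deleted edge to $v$. The
resulting graph is $d$-regular. Let $k=\sum_iz_i$.

We first show that $\rho_{t,u}(v)$ reveals $k$. Put $p_j=\chi_uP^j$. For $j\ge1$ all
entries of $p_j$ are at most $1/d$. Each vertex of $S$ has at most one neighbor outside
$S$, so $p_j(S)\ge1-j/d$. A vertex $x\in S\setminus\{u\}$ is adjacent to all but at most
two vertices of $S$, counting itself. Hence
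\[
\frac1d\Big(1-\frac{j+1}d\Big)\le p_j(x)\le\frac1d\qquad(j\ge1),
\]
where for $j=1$ we use $p_1(x)=1/d$. The vertex $v$ has $2k\le d$ neighbors in $S$, and
$p_j(S')\le j/d$. So $|p_{j+1}(v)-2k/d^2|\le(j+1)/d^2$ for $j\ge1$, while
$p_0(v)=p_1(v)=0$. Averaging over the Poisson length gives
\[
\big|\rho_{t,u}(v)-2k\beta/d^2\big|\le t/d^2,\qquad
\beta=1-(1+t)e^{-t}\ge1/2 .
\]
An $\eps$-approximate vector thus determines $k$ to within
$2\eps d^2+t\le0.03\sqrt d$.

Now choose $z$ uniformly at random. The walks can be generated by querying bits of $z$
only when they are needed. A step from $v$ queries one bit. A step from a matched vertex
queries one bit with probability $1/d$, since $d-1$ of its neighbors do not depend on
$z$. Other steps need no query. As $p_j(v)\le1/d$, a total of $r$ walks makes at most
$2rK/d$ queries in expectation.

Suppose $rK\le d^2/100$. With probability at least $0.92$, at most $d/4$ bits are
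queried. Given such a history, at least $d/4$ bits remain independent and uniform, so no
value of $k$ has conditional probability above $2/\sqrt d$. The algorithm therefore
succeeds with probability at most $0.08+(0.06\sqrt d+1)\cdot2/\sqrt d<2/3$. It follows
that $R>d^2/(100K)$.
\qed\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $\eps\to0$, and let $t\ge2$ and $K$ depend on $\eps$ in such a way that
\[
t,K\le\eps^{-o(1)}\qquad\mbox{and}\qquad
\frac{K}{\log(1/\eps)+\sqrt{t\log(1/\eps)}}\to\infty .
\]
Then
\[
\log R(\eps,t,K)=(1+o(1))\max\Big\{\frac43,\frac tK\Big\}\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
Let $c_0=\max\{4/3,t/K\}$. The hypotheses give $c_0\log(1/\eps)=o(K)$. Fix $a>0$, and
apply Theorem~\ref{thm:alg} with $c=(1+a)c_0$, error $\eps/2$ and $\delta=d_u$. Then
$\Lambda=O(c_0\log(1/\eps))=o(K)$ and $t/c\le K/(1+a)$, so for small $\eps$ the walks
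have at most $K$ steps. The logarithm of their number is $(1+a+o(1))c_0\log(1/\eps)$.
Subtracting $\eps/2$ from the output and replacing negative entries by zero gives an
$\eps$-approximate vector. Since $a$ is arbitrary, this proves the upper bound.

In Proposition~\ref{prop:cycle} we may take $j^2=(2-o(1))\,t\log(1/\eps)$. This gives
$\log R\ge(1-o(1))(t/K)\log(1/\eps)-\log6$. Proposition~\ref{prop:clique} gives
$\log R\ge(4/3-o(1))\log(1/\eps)$.
\qed\end{proof}

Finally, on irregular graphs the error in Theorem~\ref{thm:alg} cannot be replaced by an
unnormalized one.

\begin{proposition}
There is an absolute constant $\eps_0>0$ such that, for $\eps\le\eps_0$ and
$1\le K\le t$, no number of $K$-step walks suffices to compute an $\eps$-approximate
vector with probability $2/3$ on all graphs.
\end{proposition}

\begin{proof}
Take a complete $b$-ary tree of depth $K$ rooted at $u$. Join all its leaves to a new
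vertex $v$, and attach $b^{K+1}$ pendant vertices to $v$. Let $b\to\infty$. With
probability tending to $1/2$, the walk descends to a leaf, steps to $v$, and then
alternates between $v$ and pendant vertices for any fixed number of steps. So
$\liminf\rho_{t,u}(v)\ge\frac12\P(X\in\{K+1,K+3,\dots\})$, where $X$ is Poisson with
mean $t$.

This probability is bounded below by an absolute positive constant. For large $t$ this
follows from $\P(X>t)\to1/2$, unimodality and $\max_k\P(X=k)\to0$. For bounded $t$ it
follows from compactness. On the other hand, the value at each pendant vertex tends to
$0$. Exchanging the labels of $v$ and a pendant vertex does not change the law of the
first $K$ steps, and for small $\eps$ no vector is $\eps$-approximate for both
labelings.
\qed\end{proof}

\begin{remark}
For $2\le t\le\eps^{-o(1)}$, Proposition~\ref{prop:cycle} gives $R=\infty$ once $K$ is
at most a fixed fraction, less than one, of $\sqrt{2t\log(1/\eps)}$. So the condition
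$K\gg\sqrt{t\log(1/\eps)}$ in Theorem~\ref{thm:main} is close to necessary. We have not
determined the exponent when $K$ is a larger constant multiple of this quantity. When
$t$ is a fixed power of $1/\eps$, Theorem~\ref{thm:alg} still applies, but our lower
bounds no longer match it.
\end{remark}

\end{document}
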